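# A short proof of the deviation bound for estimating a dynamic function under averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-scale diffusion with an unobserved ergodic fast component, and the locally linear estimate of its averaged drift. Liptser and Spokoiny bounded the deviation probability of this estimate for a fixed bandwidth $h\ge 1/T$, on an event of design regularity, when the scale parameter $\varepsilon$ and its product with the observation time $T$ are small. We prove their bound, under their conditions, by integrating a single exponential inequality over a planar set. No moderate deviation theorem, slicing of the variance or discretization is needed. The prefactor improves, and one smallness threshold serves all deviation levels. As in the original argument, the threshold depends on the model, the bandwidth and the constants of the regularity event.

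**Keywords:** averaging principle, locally linear estimate, Poisson equation, method of mixtures, bandwidth selection

**AMS Subject Classification:** Primary 62G05; Secondary 62M05, 60G44

## 1. Introduction

This paper concerns the system of Itô equations

$$\mathrm dX_t=f(X_t,Y_t)\,\mathrm dt+g(X_t,Y_t)\,\mathrm dw_t,\qquad X_0=x_0,\tag{1.1}$$

$$\varepsilon\,\mathrm dY_t=F(Y_t)\,\mathrm dt+\sqrt\varepsilon\,G(Y_t)\,\mathrm dW_t,\qquad Y_0=y_0,\tag{1.2}$$

where $w,W$ are independent Wiener processes and $\varepsilon>0$ is small. One observes the slow component $X$ on $[0,T]$ and estimates, at a given point $x$, the *dynamic function*

$$\bar f(x)=\int f(x,y)\,p(y)\,\mathrm dy .$$

Here $p$ is the invariant density of the fast component $Y$.

The main theorem of Liptser and Spokoiny (2000), cited below as LS, is their Theorem 3.1. It gives a Gaussian-type tail bound for a locally linear estimate of $\bar f(x)$ with a fixed bandwidth, on an event of design regularity, for small $\varepsilon$ and $\varepsilon T$. Their adaptive result follows from it by the method of Lepski (1990). Spokoiny (2000) treats the model without a fast component, and Delattre and Gaïffas (2011) treat a related problem in discrete time.

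The proof in LS is the only one we know for the two-scale model. It separates the martingale noise from the averaging error. The noise requires two deviation inequalities: a scalar one, obtained by slicing the range of the quadratic variation, and a vector one, obtained by discretizing a random direction. The averaging error is controlled by the moderate deviation theorem of a separate paper, Liptser and Spokoiny (1999).

We keep the noise and the averaging error together. One application of Itô's formula shows that their sum obeys the usual exponential inequality for martingales, up to a factor $\sqrt e$, when the parameter of the exponential is bounded and $\varepsilon,\varepsilon T$ are small. Bounded parameters suffice because the estimate itself is bounded on the regularity event. Integration over the parameter then gives the theorem. From stochastic calculus we use only Itô's formula and the inequality

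$$\mathbf E\exp\big(M_T-\tfrac12\langle M\rangle_T\big)\le1,\tag{1.3}$$

valid for every continuous local martingale with $M_0=0$; see Revuz and Yor (1999).

The tools are classical. Integration over the parameter is the method of mixtures of Robbins and Siegmund (1970). Our use of it is closest to Lemma 3.2 and Theorem 3.6 of de la Peña, Klass and Lai (2004), which treat the scalar case with a nearly scale-invariant weight. For vector inequalities, see de la Peña, Klass and Lai (2009) and Whitehouse, Wu and Ramdas (2023). Correctors built from the Poisson equation go back to Papanicolaou, Stroock and Varadhan (1977); see also Kushner (1990) and, for moderate deviations, Guillin and Liptser (2005). Combining a corrector with a small multiple of a Lyapunov function is familiar from large deviation theory, e.g. Feng, Fouque and Kumar (2012). Removing a stochastic integral from an estimate by Itô's formula is also standard, cf. Kutoyants (2004). The bias bound and the deduction of the adaptive result follow LS. Our contribution is the combination that replaces the three probabilistic propositions of LS.

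Section 2 defines the estimate and Section 3 states the theorem. Section 4 gives its consequence for bandwidth selection. Section 5 contains the proofs.

## 2. The locally linear estimator

Let $K$ be a smooth kernel ($C^2$ is enough) with $0\le K\le1$ and $K=0$ outside $[-1,1]$. For a bandwidth $h>0$, put $U_t=(X_t-x)/h$ and, for $k=0,1,2$,

$$\mu_{k,h}=\int_0^TU_t^kK(U_t)\,\mathrm dt,\qquad V_{k,h}=\int_0^TU_t^kK^2(U_t)\,g^2(X_t,Y_t)\,\mathrm dt .$$

When $D_h=\mu_{0,h}\mu_{2,h}-\mu_{1,h}^2$ is positive, let $v_{k,h}=\mu_{k,h}/D_h$. The estimate and its *conditional variance* are

$$\tilde f_h(x)=\int_0^TK(U_t)\,(v_{2,h}-v_{1,h}U_t)\,\mathrm dX_t,\tag{2.1}$$

$$\sigma_h^2(x)=v_{2,h}^2V_{0,h}-2v_{1,h}v_{2,h}V_{1,h}+v_{1,h}^2V_{2,h}.\tag{2.2}$$

## 3. Accuracy of the estimate

### 3.1. Conditions

The assumptions are those of LS.

$(A_s)$ The functions $f(z,y)$ and $g(z,y)$ are Lipschitz, $f$ has three continuous derivatives in $z$, and $0<g_{\min}\le|g|\le g_{\max}$.

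$(A_f)$ The derivatives $F',G',G''$ exist and are bounded and continuous, and $0<G_{\min}\le|G|\le G_{\max}$. For some $\kappa>0$ and $C>1$, one has $yF(y)\le-\kappa y^2$ whenever $|y|>C$.

Under $(A_f)$ the invariant density has Gaussian tails and equals

$$p(y)=\frac{\mathrm{const}}{G^2(y)}\exp\Big(2\int_0^y\frac{F(u)}{G^2(u)}\,\mathrm du\Big).\tag{3.1}$$

### 3.2. The deviation bound

Given $0\le\rho<1$, $r\ge1$, $b>0$ and $B\ge1$, let $\mathcal A_h$ be the event that $D_h>0$ and

$$\begin{aligned}
&\tfrac b{Th}\le v_{2,h}\le\tfrac{bB}{Th},&&\tfrac b{Th}\le\sigma_h^2(x)\le\tfrac{bB}{Th},\\
&\mu_{0,h}\le r\mu_{2,h},&&V_{0,h}\le rV_{2,h},\\
&\mu_{1,h}^2\le\rho\,\mu_{0,h}\mu_{2,h},\qquad&&V_{1,h}^2\le\rho\,V_{0,h}V_{2,h}.
\end{aligned}$$

For $r<1$ this event would be empty, because $\mu_{2,h}\le\mu_{0,h}$. Set $c=(1-\rho)^{-1/2}$ and

$$\Delta_h(x)=\sup_{|z-x|\le h,\ y\in\mathbb R}\big|f(z,y)-f(x,y)-(z-x)f_z(x,y)\big| .$$

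**THEOREM 3.1.** *Assume $(A_s)$ and $(A_f)$. There is $\delta>0$, depending only on $f,g,F,G,y_0,K,x$ and on $h,b,B,r$, with the following property. If $\varepsilon\le\delta$, $\varepsilon T\le\delta$ and $Th\ge1$, then for all $\lambda\ge\sqrt2$*

$$\mathbf P\Big(|\tilde f_h(x)-\bar f(x)|>c\Delta_h(x)+\lambda\sigma_h(x),\ \mathcal A_h\Big)\le16e\,c\sqrt r\,\log(4B^{3/2})\,\lambda^2e^{-\lambda^2/2}.\tag{3.2}$$

*In particular, this probability is at most*

$$\alpha(\lambda)=4e\log(4B^3)\Big(1+4r\sqrt{\tfrac{1+r}{1-\rho}}\,\lambda^2\Big)\lambda\,e^{-\lambda^2/2}.\tag{3.3}$$

The bound (3.3) is Theorem 3.1 of LS. It exceeds the right side of (3.2) by a factor of at least $\lambda\sqrt{r(1+r)}$.

### 3.3. Some remarks on the smallness condition

*3.3.1. Dependence on the bandwidth.* LS require $\varepsilon$ and $\varepsilon T$ to be sufficiently small, without giving a threshold. They work with a fixed $h$, and their Section 5.4 uses bounds on $v_{1,h}$, $v_{2,h}$ and the derivatives of $z\mapsto K((z-x)/h)$. The smallness needed there therefore depends on $h,b,B,r$, as our $\delta$ does. We claim no uniformity in these parameters.

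*3.3.2. Independence of $\lambda$ and $T$.* The argument of LS ends with two remainders, one in the deviation level and one in the probability, which are absorbed by decreasing $\varepsilon T$. The second does not decay with $\lambda$, so that step treats one $\lambda$ at a time. No such remainders arise here, and $\delta$ depends on neither $\lambda$ nor $T$.

## 4. Data-driven choice of the bandwidth

Let $\mathcal H$ be a finite set of bandwidths and let $0<\lambda_1\le\lambda_2$. Define $\hat h$ as the largest $h\in\mathcal H$ such that

$$|\tilde f_{h'}(x)-\tilde f_\eta(x)|\le\lambda_1\sigma_\eta(x)+\lambda_2\sigma_{h'}(x)\quad\text{for all }\eta<h'\le h\text{ in }\mathcal H,\tag{4.1}$$

and put $\hat f(x)=\tilde f_{\hat h}(x)$.

Fix $h_{\rm id}\in\mathcal H$ and numbers $\lambda_\eta\ge\sqrt2$ for $\eta\in\mathcal H$, $\eta\le h_{\rm id}$. Let $\mathcal A^\circ$ be the part of $\bigcap_{h\in\mathcal H}\mathcal A_h$ on which $\sigma_h(x)$ is nonincreasing in $h\in\mathcal H$ and

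$$\lambda_\eta\le\lambda_1-c\Delta_\eta(x)/\sigma_\eta(x)\qquad\text{for all }\eta\le h_{\rm id}.\tag{4.2}$$

**THEOREM 4.1.** *If the hypotheses of Theorem 3.1 hold for each $h\in\mathcal H$, then*

$$\mathbf P\Big(|\hat f(x)-\bar f(x)|>(2\lambda_1+\lambda_2)\,\sigma_{h_{\rm id}}(x),\ \mathcal A^\circ\Big)\le\sum_{\eta\in\mathcal H,\ \eta\le h_{\rm id}}\alpha(\lambda_\eta).$$

This is the adaptive bound of LS, where monotonicity of $\sigma_h(x)$ is a standing assumption. LS define $\lambda_\eta$ by equality in (4.2). That quantity is random in general, so we use nonrandom lower bounds for it.

## 5. Proofs

The letter $\ell$ denotes positive constants that may change from line to line. They may depend on the quantities listed in Theorem 3.1 and, in Section 5.3, on the radius $R$. They never depend on $\varepsilon$, $T$ or $\lambda$.

We drop the index $h$ from $\mu_{k,h},v_{k,h},V_{k,h}$ and write $\sigma=\sigma_h(x)$. Functions under a time integral or a stochastic integral are evaluated at $(X_t,Y_t)$. For $\theta=(\theta_0,\theta_1)\in\mathbb R^2$, let $|\theta|$ be the Euclidean norm, and set

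$$\psi(z)=K\Big(\frac{z-x}h\Big)\Big(1,\frac{z-x}h\Big),\qquad v=(v_2,-v_1),\qquad\|\theta\|^2=\int_0^T(\theta\cdot\psi)^2g^2\,\mathrm dt .$$

Then $\tilde f_h(x)=v\cdot\int_0^T\psi\,\mathrm dX_t$ and $\sigma=\|v\|$. On $\mathcal A_h$,

$$|v_1|\le\sqrt r\,v_2,\qquad\|(0,v_2)\|\le c\sigma.\tag{5.1}$$

The first inequality holds since $\mu_1^2\le\mu_0\mu_2\le r\mu_2^2$. The second follows from $\|(0,v_2)\|^2=v_2^2V_2\le v_2^2V_0$ and

$$\sigma^2-(1-\rho)v_2^2V_0\ge\big(v_2\sqrt{\rho V_0}-|v_1|\sqrt{V_2}\big)^2\ge0 .$$

### 5.1. Decomposition of the error

Let $m=\int f_z(x,y)p(y)\,\mathrm dy$ and

$$a_0(y)=f(x,y)-\bar f(x),\qquad a_1(y)=f_z(x,y)-m,\qquad a(z,y)=a_0(y)+(z-x)a_1(y).$$

For $|z-x|\le h$, the drift $f(z,y)$ differs from $\bar f(x)+m(z-x)+a(z,y)$ by at most $\Delta_h(x)$. The definition of $v$ gives

$$\int_0^Tv\cdot\psi\,\mathrm dt=1,\qquad\int_0^T(v\cdot\psi)\,U_t\,\mathrm dt=0 .$$

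By these identities and the Cauchy–Schwarz inequality, on $\mathcal A_h$

$$\Big(\int_0^T|v\cdot\psi|\,\mathrm dt\Big)^2\le\mu_0\int_0^TK(U_t)(v_2-v_1U_t)^2\,\mathrm dt=\mu_0v_2\le c^2 .$$

Substituting (1.1) into (2.1), we therefore obtain on $\mathcal A_h$

$$|\tilde f_h(x)-\bar f(x)-v\cdot N|\le c\Delta_h(x),\qquad\text{where}\quad N=\int_0^T\psi\,(g\,\mathrm dw_t+a\,\mathrm dt).\tag{5.2}$$

### 5.2. An upper bound for $|\tilde f_h(x)|$

Since $\psi$ has compact support, it has a bounded primitive $\Psi$. By Itô's formula,

$$\Big|\int_0^T\psi\,\mathrm dX_t\Big|=\Big|\Psi(X_T)-\Psi(x_0)-\frac12\int_0^T\psi'g^2\,\mathrm dt\Big|\le\ell(1+T).$$

On $\mathcal A_h$ we have $|v|\le\ell/(Th)$, and $Th\ge1$ gives $(1+T)/(Th)\le1+1/h$. Hence, almost surely,

$$|\tilde f_h(x)|\le\ell\qquad\text{on }\mathcal A_h.\tag{5.3}$$

### 5.3. An upper bound for the exponential moment

Put $Z(\theta)=\exp\big(\theta\cdot N-\frac12\|\theta\|^2\big)$.

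**PROPOSITION 5.1.** *Assume $(A_s)$ and $(A_f)$. For each $R>0$ there is $\delta>0$ such that $\mathbf EZ(\theta)\le\sqrt e$ whenever $|\theta|\le R$, $\varepsilon\le\delta$ and $\varepsilon T\le\delta$.*

*Proof.* Let $L=F\partial_y+\frac12G^2\partial_y^2$. By (3.1), $(G^2p)'=2Fp$, so $2pL\varphi=(G^2p\,\varphi')'$. For $j=0,1$, a solution of $L\varphi_j=-a_j$ is thus given by $\varphi_j(0)=0$ and

$$(G^2p\,\varphi_j')(y)=2\int_y^\infty a_jp\,\mathrm du=-2\int_{-\infty}^ya_jp\,\mathrm du .$$

The two expressions agree because $\int a_jp\,\mathrm du=0$. For $|u|>C$ we have $|a_j(u)|\le\ell|u|\le\ell|F(u)|/\kappa$. Hence, for $y>C$,

$$2\int_y^\infty|a_j|\,p\,\mathrm du\le-\ell\int_y^\infty2Fp\,\mathrm du=\ell\,(G^2p)(y).$$

The second expression handles $y<-C$ in the same way, and $\varphi_j'$ is continuous. So $\varphi_0'$ and $\varphi_1'$ are bounded.

Set $\beta=\sqrt{\varepsilon(1+T)}$ and $\gamma=\varepsilon/\beta$. We may assume $\beta\le1$, and then each of $\varepsilon$, $\gamma$, $\gamma T$ is at most $\beta$. With $q=\theta\cdot\psi$, define

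$$\chi(z,y)=q(z)\big[\varphi_0(y)+(z-x)\varphi_1(y)\big]+\gamma y^2 .$$

The bounds on $\varphi_j'$ and condition $(A_f)$ give

$$|\chi-\gamma y^2|+|\chi_z|+|\chi_{zz}|+|\chi_y|\le\ell(1+|y|),\tag{5.4}$$

$$qa+L\chi=\gamma\,(2yF+G^2)\le\gamma\,(\ell-2\kappa y^2).\tag{5.5}$$

Consider the continuous local martingale

$$M_t=\int_0^t(q+\varepsilon\chi_z)\,g\,\mathrm dw_s+\sqrt\varepsilon\int_0^t\chi_y\,G\,\mathrm dW_s .$$

Itô's formula for $\varepsilon\chi(X_t,Y_t)$ yields

$$\log Z(\theta)=M_T-\tfrac12\langle M\rangle_T+\int_0^TQ\,\mathrm dt+\varepsilon\chi(x_0,y_0)-\varepsilon\chi(X_T,Y_T),\tag{5.6}$$

where

$$Q=qa+L\chi+\varepsilon\Big[(f+qg^2)\chi_z+\tfrac12g^2(\chi_{zz}+\varepsilon\chi_z^2)+\tfrac12G^2\chi_y^2\Big].$$

We show that each of the last three terms of (5.6) is at most $\ell\beta$. The derivative $\chi_z$ vanishes unless $|z-x|\le h$, and there $|f|\le\ell(1+|y|)$. So (5.4), (5.5) and $\varepsilon=\beta\gamma$ imply

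$$Q\le\gamma\big[\ell-2\kappa y^2+\ell\beta(1+y^2)\big].$$

Once $\ell\beta\le2\kappa$, the coefficient of $y^2$ is nonpositive, and $\int_0^TQ\,\mathrm dt\le\ell\gamma T\le\ell\beta$. Next, (5.4) gives $\varepsilon\chi(x_0,y_0)\le\ell\varepsilon\le\ell\beta$. Finally, for all $z$ and $y$,

$$-\varepsilon\chi(z,y)\le\varepsilon\big(\ell+\ell|y|-\gamma y^2\big)\le\ell\varepsilon+\frac{\ell^2\varepsilon}{4\gamma}\le\Big(\ell+\frac{\ell^2}4\Big)\beta .$$

Now (1.3) and (5.6) give $\mathbf EZ(\theta)\le e^{\ell\beta}$. Since $\beta\le\sqrt{2\delta}$, the assertion holds for small $\delta$. $\square$

### 5.4. Proof of Theorem 3.1

Let $\mathcal E$ be the event in (3.2). On $\mathcal E$, (5.2) gives $|v\cdot N|>\lambda\sigma$. With the appropriate sign, the random point $\theta^*=\pm\lambda v/\sigma$ therefore satisfies

$$\|\theta^*\|=\lambda,\qquad Z(\theta^*)\ge e^{\lambda^2/2}.\tag{5.7}$$

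We first locate this point. On $\mathcal E$, (5.3) gives $\lambda\sigma\le|\tilde f_h(x)-\bar f(x)|\le\ell$, and also $v_2/\sigma^2\le B$. Thus $|\theta_0^*|=\lambda\sigma\cdot v_2/\sigma^2\le R_0$, with a constant $R_0$ independent of $\varepsilon,T,\lambda$. Combining this with the bounds on $v_2$ and $\sigma$ in $\mathcal A_h$ and with (5.1), we get

$$\tau_-\le|\theta_0^*|\le\tau_+,\qquad|\theta_1^*|\le\sqrt r\,|\theta_0^*|,$$

where $\tau_-=\lambda\sqrt{b/(BTh)}$ and $\tau_+=\min(B^{3/2}\tau_-,R_0)$. Define a slightly larger nonrandom set, and an integral over it, by

$$\Theta=\big\{\theta:\ \tau_-/2\le|\theta_0|\le2\tau_+,\ \ |\theta_1|\le2\sqrt r\,|\theta_0|\big\},\qquad J=\int_\Theta Z(\theta)\,\frac{\mathrm d\theta}{\theta_0^2}.$$

Take $\delta$ from Proposition 5.1 with $R=2R_0\sqrt{1+4r}$. By Fubini's theorem,

$$\mathbf EJ\le\sqrt e\int_\Theta\frac{\mathrm d\theta}{\theta_0^2}\le8\sqrt{er}\,\log(4B^{3/2}).\tag{5.8}$$

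To bound $J$ from below on $\mathcal E$, consider the parallelogram $\Pi$ of points $\theta^*+\zeta$ with

$$\zeta=s_1\theta^*+s_2\,(0,\theta_0^*),\qquad|s_1|\le\frac1{2\lambda},\quad|s_2|\le\frac1{2c\lambda}.$$

Its area is $(\theta_0^*)^2/(c\lambda^2)$. Since $\lambda\ge\sqrt2$, each $\theta\in\Pi$ satisfies

$$\frac{\theta_0}{\theta_0^*}=1+s_1\in\big[\tfrac12,\sqrt2\big],\qquad\Big|\frac{\theta_1}{\theta_0}\Big|\le\sqrt r+\frac{|s_2|}{1+s_1}\le2\sqrt r .$$

Hence $\Pi\subset\Theta$, and $\theta_0^2\le2(\theta_0^*)^2$ on $\Pi$. By (5.1) and (5.7), $\|\zeta\|\le|s_1|\lambda+|s_2|c\lambda\le1$. The inequality between the arithmetic and geometric means then gives

$$\frac{Z(\theta^*+\zeta)+Z(\theta^*-\zeta)}2\ge Z(\theta^*)\,e^{-\|\zeta\|^2/2}\ge e^{(\lambda^2-1)/2}.$$

As $\Pi$ is symmetric about $\theta^*$, integration over $\Pi$ shows that

$$J\ge\frac{e^{(\lambda^2-1)/2}}{2c\lambda^2}\qquad\text{on }\mathcal E .$$

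By Markov's inequality and (5.8),

$$\mathbf P(\mathcal E)\le2c\lambda^2e^{(1-\lambda^2)/2}\,\mathbf EJ\le16e\,c\sqrt r\,\log(4B^{3/2})\,\lambda^2e^{-\lambda^2/2}.\qquad\square$$

### 5.5. Proof of Theorem 4.1

By Theorem 3.1 and (4.2), the inequalities

$$|\tilde f_\eta(x)-\bar f(x)|\le\lambda_1\sigma_\eta(x),\qquad\eta\in\mathcal H,\ \eta\le h_{\rm id},$$

all hold on $\mathcal A^\circ$, outside a set of probability at most $\sum_{\eta\le h_{\rm id}}\alpha(\lambda_\eta)$. When they hold, the triangle inequality and $\lambda_1\le\lambda_2$ show that $h_{\rm id}$ satisfies (4.1). So $\hat h\ge h_{\rm id}$, and

$$\begin{aligned}|\hat f(x)-\bar f(x)|&\le|\tilde f_{\hat h}(x)-\tilde f_{h_{\rm id}}(x)|+\lambda_1\sigma_{h_{\rm id}}(x)\\&\le2\lambda_1\sigma_{h_{\rm id}}(x)+\lambda_2\sigma_{\hat h}(x)\le(2\lambda_1+\lambda_2)\,\sigma_{h_{\rm id}}(x).\qquad\square\end{aligned}$$
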